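# Sharp sparsity and similarity conditions for transfer learning in covariate-adaptive randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lasso fitted to an external trial and corrected on the current trial can be used to adjust for many covariates under covariate-adaptive randomization. Gu, Liu and Ma proved that the resulting treatment effect estimator is asymptotically normal when the $\ell_1$ distance $h$ between the two coefficient vectors is below $(\log p)^{-1/2}$ and the sparsity $s$ is below $\sqrt N/\log p$. Here $p$ is the dimension and $N$ is the external sample size. We obtain the same limit for the same estimator under much weaker rate conditions. In a trial of size $n$, a penalty of order $n^{-1/4}$ allows $h=o(n^{1/4})$ and $s$ almost of order $N/\log p$. A larger penalty gives valid inference without sparsity or $\ell_1$ similarity. For logistic working models, we derive the overfitting bias and a condition for the limit that is both necessary and sufficient, at every level of misspecification. Without external data, the exact sparsity threshold at the usual penalty is $\sqrt n$ under misspecification, and essentially $n^{2/3}/(\log p)^{1/3}$ under a correct logistic model.

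*Key words and phrases:* covariate-adaptive randomization, generalized linear models, lasso, overfitting bias, transfer learning.

## 1. Introduction

Many clinical trials assign treatments by covariate-adaptive randomization (CAR), which balances a few stratification variables. The remaining covariates can be used in the analysis through a working model. Bugni et al. (2019) developed inference with adjustment for strata, and Bannick et al. (2025) covered nonlinear working models, including generalized linear models (GLMs).

With many covariates, the working model is often fitted by the lasso and evaluated on the same units. The standard model-robust theory then requires $s\log p=o(\sqrt n)$ (Bloniarz et al., 2016; Liu et al., 2023; Zhang et al., 2026). Wager et al. (2016) weakened this to $s\log p=o(n)$ for a correct linear model with Gaussian covariates. Gu et al. (2024) and Gu et al. (in press) brought in an external trial, for linear models and GLMs respectively, using a two-step lasso of the kind studied by Tian and Feng (2023). Theorem 2 of Gu et al. (in press) moves the sparsity condition to the external sample, but requires the two coefficient vectors to merge in $\ell_1$ norm.

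Another line of work changes the estimator. Cross-fitting needs only mean-square convergence of the fitted model (Rafi, 2023; Bannick et al., 2025), and it can be combined with calibration on external predictions (Ma et al., 2026). Explicit bias corrections have also been proposed (Zhao et al., 2026; Jain et al., 2026). These methods do not tell us under which sparsity and similarity conditions the original estimator needs such a repair.

**Main contributions:** We answer this question, using neither sample splitting nor bias correction. Table 1 compares the resulting conditions.

1. **A wider range of validity.** Theorem 3 proves the limit in Theorem 2 of Gu et al. (in press) under weaker rate conditions. The gain is polynomial in both $h$ and $s$ when the penalty is of order $n^{-1/4}$.

2. **An exact boundary.** For logistic working models, Theorem 2 identifies the overfitting bias. Theorem 4 gives a necessary and sufficient condition for the limit.

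3. **Inference without sparsity or similarity.** Corollary 1 gives asymptotic normality for penalties above $n^{-1/4}$. After projection, the estimator is asymptotically at least as precise as the unadjusted one (Theorem 5).

4. **Partly aligned trials.** Remark 3 justifies the composite estimator whose theory was left open in Remark 3 of Gu et al. (in press).

Our proofs center the lasso at its population version and isolate the coordinates where the population optimality conditions are nearly binding. Van de Geer (2018) used this device to study prediction error in Gaussian linear models. We also use a quadratic approximation in the spirit of Bellec and Kuchibhotla (2019) and the Gaussian coupling of Eldan et al. (2020). All proofs are in the Appendix.

## 2. Framework

Unit $i=1,\dots,n$ has potential outcomes $Y_i(0),\dots,Y_i(A)$, a stratum $B_i\in\{1,\dots,K\}$ and covariates $X_i\in\mathbb R^p$, $p\ge2$. These vectors are i.i.d., with a law that may depend on $n$. The numbers $A\ge1$, $K$ and $p_{[k]}=\Pr(B_i=k)>0$ are fixed. We observe the assignment $A_i$ and $Y_i=Y_i(A_i)$. The target is $\tau=(\tau_1,\dots,\tau_A)^\top$, where $\tau_a=E\{Y(a)-Y(0)\}$.

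A *cell* is a pair $(k,a)$ of a stratum and a treatment. Let $n_{[k]}$ and $n_{[k]a}$ be the stratum and cell sizes, and let $\mathbb P_{[k]}$ and $\mathbb P_{[k]a}$ be the corresponding sample averages. Within a cell, $P$ denotes expectation under the law of $(X,Y(a))$ given $B=k$. We usually drop cell indices, and each condition is imposed on every cell. Constants do not depend on $n$.

**Assumption 1.** *Given all the strata, the assignments are independent of the potential outcomes and covariates. Moreover, $n_{[k]a}/n_{[k]}\to\pi_{[k]a}>0$ in probability.*

A family $f=(f_{[k]a})$ of functions of $X$ defines the estimator $\hat\tau(f)$ with components
$$
\hat\tau_a(f)=\sum_k\frac{n_{[k]}}n(\hat\mu_{[k]a}-\hat\mu_{[k]0}),\qquad 
\hat\mu_{[k]a}=\mathbb P_{[k]a}(Y-f_{[k]a})+\mathbb P_{[k]}f_{[k]a}.
$$
In stratum $k$, let $\mathbf Y$ and $\mathbf f$ be the vectors with entries $Y(a)$ and $f_{[k]a}(X)$, and let $\mathbf r=\mathbf Y-\mathbf f$. With $\Gamma=(-1_A,I_A)$ and a subscript $k$ for moments given $B=k$, put
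$$
V(f)=\Gamma\Big[\operatorname{cov}\{E(\mathbf Y\mid B)\}+\sum_kp_{[k]}\Big\{\operatorname{diag}\Big(\frac{\operatorname{var}_k\mathbf r_a}{\pi_{[k]a}}\Big)+\operatorname{cov}_k(\mathbf f)+\operatorname{cov}_k(\mathbf r,\mathbf f)+\operatorname{cov}_k(\mathbf f,\mathbf r)\Big\}\Big]\Gamma^\top .
$$
Call a nonrandom $f$ *nondegenerate* if $Y(a)^2$ and $f_{[k]a}^2$ are uniformly integrable over $n$ and the eigenvalues of $V(f)$ are bounded away from zero. In that case Lemma 1 gives
$$
\sqrt n\,V(f)^{-1/2}\{\hat\tau(f)-\tau\}\xrightarrow{d}\mathrm N(0,I_A).\tag{1}
$$

## 3. Covariate adjustment based on GLMs

For a cumulant function $\psi$, write
$$
f_\theta=\psi'(X^\top\theta),\qquad w_\theta=\psi''(X^\top\theta),\qquad \mathcal L(\theta)=P\{\psi(X^\top\theta)-YX^\top\theta\}.
$$
Let $\beta$ minimize $\mathcal L$. The working model may be misspecified. Given one $\theta$ per cell, we abbreviate $\hat\tau(f_\theta)$ and $V(f_\theta)$ to $\hat\tau(\theta)$ and $V(\theta)$. Then $V(\beta)$ is the matrix $V_{\rm glm}$ of Gu et al. (in press).

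For an offset $b\in\mathbb R^p$ and a nonrandom penalty $\lambda$, define
$$
\hat\theta\in\arg\min_\theta\big[\mathbb P_{[k]a}\{\psi(X^\top\theta)-YX^\top\theta\}+\lambda\|\theta-b\|_1\big],\qquad
\theta^*=\arg\min_\theta\{\mathcal L(\theta)+\lambda\|\theta-b\|_1\}.
$$
Taking $b=0$ gives the target-only estimator $\hat\tau_{\rm glm}=\hat\tau(\hat\theta)$. In this section the offsets are nonrandom. Offsets independent of the trial are covered by conditioning, provided the hypotheses hold uniformly on an event whose probability tends to one.

We call $\theta$ *regular* if, for positive constants $\kappa_l$ and $\kappa_u$,
$$
P(w_\theta XX^\top)\succeq\kappa_lI,\qquad Pw_\theta^2\le\kappa_u,\qquad P\{(w_\theta+w_\theta^2)XX^\top\}\preceq\kappa_uI.\tag{2}
$$

**Assumption 2.** *We have $\|X\|_\infty\le M$, $\psi''>0$ and $|\psi'''|\le L\psi''$. The minimizer $\beta$ exists and is regular, and $PY^2+Pf_\beta^2\le\kappa_u$. The penalty satisfies $n\lambda^2/\log p\to\infty$.*

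**Assumption 3.** *For each $R>0$, all $\theta$ with $\|\theta-\beta\|_2\le R$ are regular, with constants that may depend on $R$.*

The bound on $\psi'''$ is the self-concordance condition of Bach (2010). The linear, logistic and Poisson models satisfy it.

Suppose that the eigenvalues of $PXX^\top$ are bounded away from zero and infinity. Assumption 3 is then immediate if $\psi''$ is bounded away from zero and infinity. It also holds for logistic and Poisson models with sub-Gaussian $X$ and bounded $\|\beta\|_2$. There the upper bounds follow from the Cauchy–Schwarz inequality, and the lower bound follows by restricting to $|X^\top\theta|\le t$ for a large constant $t$.

The estimator is governed by the effective dimension
$$
d(b)=\sum_{j=1}^p\min\{1,(\beta_j-b_j)^2/\lambda^2\},
$$
which has the form of the ideal risk of Donoho and Johnstone (1994). Let $d_n$ be its maximum over cells.

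**Theorem 1.** *Let Assumptions 1–2 hold. Suppose that either (a) $\|b-\beta\|_1=O(1)$, or (b) $\|b-\beta\|_2=O(1)$ and Assumption 3 holds. Then*
$$
\sqrt n\{\hat\tau(\theta^*)-\hat\tau(\beta)\}=O_p(\lambda\sqrt{d_n}).
$$
*If in addition $d_n=o(\sqrt n)$, then*
$$
\sqrt n\{\hat\tau(\hat\theta)-\hat\tau(\theta^*)\}=O_p\{(1+d_n)/\sqrt n\}=o_p(1).
$$

No factor $\log p$ appears in the second bound. Since $d(b)\le\|b-\beta\|_2^2/\lambda^2$, Theorem 1 and (1) give the following result, in which $\beta$ may be dense and $b$ may be inconsistent.

**Corollary 1.** *Let Assumptions 1–3 hold, with $\|b-\beta\|_2=O(1)$ and $n^{1/4}\lambda\to\infty$. If $f_{\theta^*}$ is nondegenerate, then $\sqrt n\,V(\theta^*)^{-1/2}\{\hat\tau(\hat\theta)-\tau\}\xrightarrow{d}\mathrm N(0,I_A)$.*

For logistic models we can go beyond $d_n=o(\sqrt n)$.

**Assumption 4.** *We have $\psi(t)=\log(1+e^t)$, $0\le Y\le1$, $\|X\|_\infty\le M$, $PXX^\top\succeq\kappa_lI$ and $\|\beta\|_2\le\kappa_u$. For every unit vector $v$, $P\exp\{(v^\top X)^2/\kappa_u\}\le2$.*

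This implies Assumption 3 and the distributional part of Assumption 2. We measure misspecification in the target trial by a number $\eta=\eta_n\in[0,1]$ such that
$$
P\big[E\{Y(a)\mid X,B=k\}-f_\beta\big]^2\le\eta^2.\tag{3}
$$

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, with $p\ge n$, $\|b-\beta\|_2=O(1)$ and $d_n^{3/2}\sqrt{\log n}=o(n)$. Then*
$$
\hat\tau_a(\hat\theta)-\hat\tau_a(\theta^*)=-\sum_k\frac{n_{[k]}}n(\gamma_{[k]a}-\gamma_{[k]0})+o_p(n^{-1/2}),
$$
*where*
$$
\gamma_{[k]a}=\Big(\frac1{n_{[k]a}}-\frac1{n_{[k]}}\Big)P\{w_{\theta^*}(Y-f_{\theta^*})X^\top JX\}
=O_p\Big\{\frac{(1+d_n)(\eta+\lambda\sqrt{d_n})}n\Big\}.
$$
*The cell-specific matrix $J$, constructed in Appendix A.3, is positive semidefinite. It has bounded operator norm and $O(1+d_n)$ nonzero rows.*

Thus the bias is a product of a leverage and a residual. The residual has nonzero conditional mean for two reasons: misspecification, of size $\eta$, and shrinkage, of size $\lambda\sqrt{d_n}$. Lei and Ding (2021) studied a bias of this form for unpenalized least squares.

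## 4. Transfer learning

### 4.1 Context and algorithm

An independent source trial has $N\to\infty$ units and the same cells. Its population coefficient is $\beta^{(s)}$, and we suppose that
$$
\|\beta\|_0\le s,\qquad\|\beta-\beta^{(s)}\|_1\le h.\tag{4}
$$
Let $\hat\beta^{(s)}$ be the GLM lasso in the source cell, with penalty $\lambda_N$. The estimator of Gu et al. (in press) is $\hat\tau_{\rm tl}=\hat\tau(\hat\theta)$ with $b=\hat\beta^{(s)}$. We use common penalties across cells to ease notation. Our sufficient conditions are unchanged if the penalties vary by bounded factors.

**Assumption 5.** *The source trial satisfies Assumptions 1–2 with $(N,\lambda_N,\beta^{(s)})$ in place of $(n,\lambda,\beta)$. The last inequality in (2) is not required.*

**Assumption 6.** *We have $\|\beta-\beta^{(s)}\|_2=O(1)$. In the source population, $P\{w_{\beta^{(s)}}(v^\top X)^4\}\le\kappa_u$ for all unit vectors $v$.*

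### 4.2 Theoretical results

Define
$$
\epsilon_n^2=s\lambda_N^2+h\max(\lambda,\lambda_N).
$$

**Theorem 3.** *Let Assumptions 1, 2 and 5 and condition (4) hold. Suppose that either $h+s\lambda_N\to0$, or Assumptions 3 and 6 hold. If*
$$
\epsilon_n\to0\quad\text{and}\quad\epsilon_n^2=o(\sqrt n\lambda^2),\tag{5}
$$
*then $\hat\tau_{\rm tl}=\hat\tau(\beta)+o_p(n^{-1/2})$. Consequently, if $f_\beta$ is nondegenerate,*
$$
\sqrt n\,V_{\rm glm}^{-1/2}(\hat\tau_{\rm tl}-\tau)\xrightarrow{d}\mathrm N(0,I_A).\tag{6}
$$

**Remark 1.** In our notation, Theorem 2 of Gu et al. (in press) assumes
$$
\sqrt n\,h\lambda\to0,\qquad \sqrt N\,s\lambda_N^2\to0,\qquad N\gg n,\qquad h<s\sqrt{\log p/n}.
$$
These imply $h+s\lambda_N\to0$ and $\epsilon_n^2=o(n^{-1/2})$, and hence (5). Their moment and curvature conditions, read in both trials and uniformly in $n$, give Assumptions 2 and 5. In particular, strong convexity and a Lipschitz $\psi''$ imply $|\psi'''|\le L\psi''$. Nondegeneracy is the usual requirement for a triangular array to have a normal limit. With this reading, Theorem 3 contains their theorem. Assumptions 3 and 6 are used only outside its range.

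The next theorem determines the exact range for logistic models.

**Theorem 4.** *Fix randomization procedures satisfying Assumption 1 in both trials. Fix sequences $p\ge n$, $s\in\{0,\dots,p\}$, $h\ge0$ and $\eta\in[0,1]$, and penalties with*
$$
\lambda_N\le\lambda\to0,\qquad n\lambda^2/\log p\to\infty,\qquad N\lambda_N^2/\log p\to\infty .
$$
*Consider all sequences of populations such that both trials satisfy Assumption 4 for some constants, (3) and (4) hold, and $f_\beta$ is nondegenerate. The limit (6) holds for all of them if and only if*
$$
\epsilon_n\to0\quad\text{and}\quad(\eta+\epsilon_n)\,\epsilon_n^2=o(\sqrt n\lambda^2).\tag{7}
$$
*When (7) fails, there is a counterexample with binary outcomes.*

For $\eta=1$, conditions (5) and (7) coincide, so (5) cannot be weakened in this range of penalties. Condition (7) also forces $h\lambda\to0$ and $h^3=o(n\lambda)$, and therefore $h=o(n^{1/4})$. No penalty covered by Theorem 4 can pass this barrier, even when the model is correct.

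**Table 1.** Conditions for (6) when $N\gg n$, $\log p\ll\ell\le\sqrt n$ and $\lambda_N=\sqrt{\ell/N}$. The last three rows are sharp by Theorem 4.

| Result | Working model | $\lambda$ | $h\ll$ | $s\ll$ |
|---|---|---|---|---|
| Gu et al. (in press) | possibly misspecified | $\sqrt{\ell/n}$ | $\ell^{-1/2}$ | $\sqrt N/\ell$ |
| Theorem 3 | possibly misspecified | $\sqrt{\ell/n}$ | $\ell^{1/2}$ | $N/\sqrt n$ |
| Theorem 4 | correct logistic | $\sqrt{\ell/n}$ | $(n\ell)^{1/6}$ | $N/(n\ell)^{1/3}$ |
| Theorem 3 | possibly misspecified | $n^{-1/4}$ | $n^{1/4}$ | $N/\ell$ |

The same arguments apply without a source trial.

**Corollary 2.** *(i) Let Assumptions 1–3 hold, with $\|\beta\|_0\le s$, $\|\beta\|_2=O(1)$ and $f_\beta$ nondegenerate. If $s\lambda^2\to0$ and $s=o(\sqrt n)$, then (6) holds for $\hat\tau_{\rm glm}$.*

*(ii) In the setting of Theorem 4 with the source trial removed, (6) holds for $\hat\tau_{\rm glm}$ throughout the class if and only if $s\lambda^2\to0$ and $s(\eta+\lambda\sqrt s)=o(\sqrt n)$.*

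**Remark 2.** Part (i) removes the logarithm from the condition $s\log p=o(\sqrt n)$ whenever $\lambda=O(n^{-1/4})$. For $\eta=0$ and $\lambda=\sqrt{\ell/n}$ as in Table 1, part (ii) gives the threshold $s=o(n^{2/3}/\ell^{1/3})$.

**Remark 3.** Suppose that the trials share only some cells. Take $b=\hat\beta^{(s)}$ in those cells and $b=0$ elsewhere. Our proofs treat each cell separately. The composite estimator therefore satisfies (6) if the conditions of Theorem 3 hold in the shared cells and those of Corollary 2(i) hold in the others.

## 5. Variance reduction via projection

The projection step of Gu et al. (in press), which is related to the calibration of Cohen and Fogarty (2024), remains valid in the wider range.

Let $\hat\Psi_{[k]}$ collect the $A+1$ fitted mean functions of stratum $k$. In each cell, regress $Y$ on an intercept and $\hat\Psi_{[k]}$. Let $\hat\tau^{\rm proj}$ use these regression functions for adjustment. For a nonrandom family $\theta$, define $\Psi_{[k]}$ from $f_\theta$ in the same way, and let $g_\theta$ be the family of population regression functions. The unadjusted estimator $\hat\tau(f\equiv0)$ has asymptotic variance $V_{\rm ben}=V(f\equiv0)$.

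**Theorem 5.** *Take $\theta=\beta$ under the conditions of Theorem 3, or under those of Theorem 4 with (7). Alternatively, take $\theta=\theta^*$ under those of Corollary 1. Suppose that $f_\theta$ and $g_\theta$ are nondegenerate and that the eigenvalues of $\operatorname{cov}_k(\Psi_{[k]})$ are bounded away from zero. Then*
$$
\sqrt n\,V(g_\theta)^{-1/2}(\hat\tau^{\rm proj}-\tau)\xrightarrow{d}\mathrm N(0,I_A),\qquad V(g_\theta)\preceq V_{\rm ben}.
$$

To estimate $V(\theta)$ or $V(g_\theta)$, substitute the fitted functions. Compute each moment involving $Y(a)$ in cell $(k,a)$, and the other moments in stratum $k$. Appendix A.6 shows that these estimators are consistent under the conditions of the corresponding limit theorem.

## 6. Discussion

Two errors limit the transfer learning estimator. Overfitting creates a bias of order $(\eta+\epsilon_n)\epsilon_n^2/(n\lambda^2)$ in the worst logistic case. Shrinkage moves the working model by order $\epsilon_n$, which changes the variance but leaves the estimator centered. A penalty of order $n^{-1/4}$ balances the two requirements.

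Theorem 4 concerns this particular estimator and is not a minimax bound. Cross-fitting avoids the overfitting term and can tolerate a larger $h$, and the theorem shows when some such modification becomes necessary. We have proved necessity only for logistic models. Penalties chosen by cross-validation and a growing number of strata are not covered.

## Appendix: Proofs

### A.1 Preliminaries

We condition on the source data and on the target strata and assignments. By Assumption 1, the target units are then independent, each with the law of its stratum. With probability tending to one, all cell sizes are of order $n$. We argue along arbitrary nonrandom sequences of such assignments and of offsets satisfying the hypotheses. The bounds are therefore uniform, and hold unconditionally as well.

Within a cell, $m$ is the sample size and $\mathbb P$ is the sample average. If $f_{[k]a}$ is changed by a function $g$, then $\hat\mu_{[k]a}$ changes by
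$$
-\Big(1-\frac{n_{[k]a}}{n_{[k]}}\Big)(\mathbb P_{[k]a}-P)g+\sum_{a'\ne a}\frac{n_{[k]a'}}{n_{[k]}}(\mathbb P_{[k]a'}-P)g.\tag{8}
$$
If $g$ is computed from cell $(k,a)$ alone, each term of the sum is $O_p\{(Pg^2/n)^{1/2}\}$ by Chebyshev's inequality.

The first lemma is a triangular-array version of a known limit (see Bannick et al., 2025).

**Lemma 1.** *Under Assumption 1, (1) holds for every nondegenerate $f$.*

*Proof.* For $B_i=k$, put
$$
Z_{ia}=1\{A_i=a\}\frac{n_{[k]}}{n_{[k]a}}(\mathbf r_{ia}-P\mathbf r_a)+\mathbf f_{ia}-P\mathbf f_a .
$$
Then
$$
\sqrt n\{\hat\tau(f)-\tau\}=\frac1{\sqrt n}\Gamma\sum_iZ_i+\frac1{\sqrt n}\Gamma\sum_i\{E(\mathbf Y\mid B_i)-E\mathbf Y\}.
$$
Pass to a subsequence on which all first and second moments converge. Given the strata and assignments, the $Z_i$ are independent and centered. Uniform integrability gives the Lindeberg condition, and their average covariance approaches the sum over $k$ in $V(f)$. The second term depends only on the strata and has bounded i.i.d. summands. Conditioning in the characteristic function shows that the two normal limits are independent. ∎

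**Lemma 2.** *Let $\|X\|_\infty\le M$. For each observation, let $\phi$ be a function on $\mathbb R$ with $\phi(0)=0$ and Lipschitz constant $\Lambda=\Lambda(X,Y)$. For any index set $S$,*
$$
E\sup_{\|u_S\|_2\le r_2,\ \|u_{S^c}\|_1\le r_1}|(\mathbb P-P)\phi(X^\top u)|\le CM(P\Lambda^2)^{1/2}\Big(r_2\sqrt{\frac{|S|}m}+r_1\sqrt{\frac{\log p}m}\Big).
$$

*Proof.* Let $W=m^{-1}\sum_i\varepsilon_i\Lambda_iX_i$, with independent random signs $\varepsilon_i$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the left side by $4E(r_2\|W_S\|_2+r_1\|W\|_\infty)$. Bound the first norm through its second moment. For the second, apply Hoeffding's maximal inequality given the data, and then Jensen's inequality. ∎

Put
$$
z=-\nabla\mathcal L(\theta^*)/\lambda,\qquad S_0=\{j:|z_j|>1/2\}.
$$
The vector $z$ is a subgradient of $\|\cdot\|_1$ at $\theta^*-b$. In particular, $\theta_j^*=b_j$ for $j\notin S_0$.

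**Lemma 3.** *Under Assumption 2 and condition (a) or (b) of Theorem 1, $\theta^*$ is regular and*
$$
\|\theta^*-\beta\|_2^2+P(f_{\theta^*}-f_\beta)^2\le C\lambda^2d(b),\qquad|S_0|\le Cd(b).
$$

*Proof.* Under (a), comparison of the objectives at $\theta^*$ and $\beta$ gives $\|\theta^*-b\|_1\le\|\beta-b\|_1$. Self-concordance gives $|\log(w_\theta/w_\beta)|\le LM\|\theta-\beta\|_1$, so regularity extends to bounded $\ell_1$ balls around $\beta$.

Under (b), $\mathcal L(\theta^*)\le\mathcal L(b)\le\mathcal L(\beta)+C$. Convexity gives $\mathcal L(\theta)-\mathcal L(\beta)\ge c\|\theta-\beta\|_2$ when $\|\theta-\beta\|_2\ge1$. Hence $\|\theta^*-\beta\|_2=O(1)$.

In both cases, $b$ and $\theta^*$ lie in a ball around $\beta$ on which (2) holds. Let $T=\{j:|\beta_j-b_j|>\lambda\}$, and let $\theta^\circ$ equal $\beta$ on $T$ and $b$ elsewhere. This point lies in the same ball, and $\lambda^2d(b)=\lambda^2|T|+\|\theta^\circ-\beta\|_2^2$. Comparing the objectives at $\theta^*$ and $\theta^\circ$ yields
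$$
\frac{\kappa_l}2\|\theta^*-\beta\|_2^2\le\frac{\kappa_u}2\|\theta^\circ-\beta\|_2^2+\lambda\sqrt{|T|}\,\|\theta^*-\beta\|_2 .
$$
Thus $\|\theta^*-\beta\|_2^2\le C\lambda^2d(b)$. Integration along the segment from $\beta$ to $\theta^*$, using (2), bounds both $P(f_{\theta^*}-f_\beta)^2$ and $\|\nabla\mathcal L(\theta^*)\|_2^2$ by $C\|\theta^*-\beta\|_2^2$. Finally, $|S_0|\le4\|\nabla\mathcal L(\theta^*)\|_2^2/\lambda^2$. ∎

### A.2 Proof of Theorem 1

The first assertion follows from (8), Lemma 3 and Chebyshev's inequality.

For the second, set $d=\max(d_n,1)$ and $q=\sqrt{d/m}$. Write
$$
w=w_{\theta^*},\quad r=Y-f_{\theta^*},\quad H=P(wXX^\top),\quad\xi=(\mathbb P-P)(rX),\quad\hat\Delta=\hat\theta-\theta^*.
$$
The proof of Lemma 3 shows that $Pr^2=O(1)$. The sample objective at $\theta^*+\Delta$, minus its value at $\theta^*$, is
$$
F(\Delta)=D(\Delta)-\xi^\top\Delta+\Omega(\Delta),
$$
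where
$$
\begin{aligned}
D(\Delta)&=\mathbb P\{\psi(X^\top\theta^*+X^\top\Delta)-\psi(X^\top\theta^*)-f_{\theta^*}X^\top\Delta\},\\
\Omega(\Delta)&=\lambda(\|\theta^*-b+\Delta\|_1-\|\theta^*-b\|_1-z^\top\Delta).
\end{aligned}
$$
The function $\Omega$ is a sum of nonnegative convex functions of single coordinates. For $j\notin S_0$, the $j$th term is $\lambda(|\Delta_j|-z_j\Delta_j)\ge\lambda|\Delta_j|/2$.

Let $S\supseteq S_0$ be nonrandom with $|S|=O(d)$. Lemma 2 gives $\|\xi_S\|_2=O_p(q)$ and $\|\xi\|_\infty=o_p(\lambda)$. With probability tending to one, therefore,
$$
F(\Delta)\le0\quad\Longrightarrow\quad D(\Delta)+\frac\lambda4\|\Delta_{S^c}\|_1\le\|\xi_S\|_2\|\Delta\|_2.\tag{9}
$$

Take $S=S_0$ and let $Q=(\mathbb P-P)(wXX^\top)$. A second-moment calculation gives $\|Q_{SS}\|_F=O_p(d/\sqrt m)=o_p(1)$. Lemma 2, applied to the $p^2$ products $X_jX_l$, gives $\max_{j,l}|Q_{jl}|=o_p(\lambda)$. For $\|\Delta\|_1\le1/M$, self-concordance implies
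$$
D(\Delta)\ge\frac{\exp(-L)}2\Big\{(\kappa_l-\|Q_{SS}\|_F)\|\Delta\|_2^2-\frac2M\max_{j,l}|Q_{jl}|\,\|\Delta_{S^c}\|_1\Big\}.
$$
Insert this into (9). With probability tending to one, every $\Delta$ with $F(\Delta)\le0$ and $\|\Delta\|_1\le1/M$ satisfies
$$
\|\Delta\|_2\le C\|\xi_S\|_2,\qquad\|\Delta_{S^c}\|_1\le C\|\xi_S\|_2^2/\lambda .
$$
These bounds give $\|\Delta\|_1=O_p(d/\sqrt m)=o_p(1)$, uniformly over such $\Delta$. The convex set $\{F\le0\}$ contains zero, so it cannot reach the sphere $\|\Delta\|_1=1/M$. A minimizer therefore exists, and every minimizer satisfies
$$
\|\hat\Delta\|_2=O_p(q),\qquad\|\hat\Delta_{S^c}\|_1=O_p(q^2/\lambda),\qquad\|\hat\Delta\|_1=o_p(1).
$$

Let $g=f_{\hat\theta}-f_{\theta^*}$. Apply Lemma 2 to $\phi(t)=\psi'(X^\top\theta^*+t)-f_{\theta^*}$, with $t$ clipped to $[-1,1]$ and $\Lambda=\exp(L)w$. This gives
$$
(\mathbb P-P)g=O_p\Big(q^2+\frac{q^2}\lambda\sqrt{\frac{\log p}m}\Big)=O_p(d/m).
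$$
With probability tending to one, $|g|\le\exp(L)w|X^\top\hat\Delta|$. Hence $Pg^2=O_p(q^2)$, and the sample average of $g^2$ is $o_p(1)$ in every cell of the stratum. Now (8) completes the proof. ∎

### A.3 Proof of Theorem 2

We use Gaussian concentration, the Gaussian Poincaré inequality, and the following three results. The width of a set $\mathcal V$ is $E\sup_{v\in\mathcal V}v^\top W$ for a standard normal vector $W$.

- **(F1)** Let $Z$ be sub-Gaussian, and let $\mathcal V$ be a symmetric subset of the Euclidean unit ball with width $\omega$. Then $E\sup_{v\in\mathcal V}|(\mathbb P-P)(v^\top Z)^2|\le C(\omega/\sqrt m+\omega^2/m)$, where $C$ depends on the sub-Gaussian norm. This is Theorem 5.5 of Dirksen (2015) combined with the majorizing measure theorem.
- **(F2)** Suppose that the increments of a centered process have sub-Gaussian norm at most a constant times the Euclidean distance. Then its expected supremum is at most a constant times the width of the index set (Vershynin, 2018, Section 8.6).
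- **(F3)** Let $Z_1,\dots,Z_m\in\mathbb R^\nu$ be centered and i.i.d., with $\|Z_i\|_2\le R$. The quadratic Wasserstein distance from $m^{-1/2}\sum_iZ_i$ to the centered Gaussian with the same covariance is at most $R\{\nu(32+2\log_2m)/m\}^{1/2}$ (Eldan et al., 2020, Theorem 1).

Keep the notation of A.2. Put $\zeta=(\mathbb P-P)(wX)$ and $q_1=q^2\sqrt{\log m}$. The hypothesis on $d_n$ gives $qq_1=o(m^{-1/2})$ and $q_1=o(q)$.

Let $(G,G')$ be centered Gaussian, with covariance equal to that of $(\xi,\zeta)$ plus $m^{-3}I$. This covariance is nonsingular and has operator norm $O(1/m)$. Define
$$
\Phi(x)=\arg\min_\Delta\{\tfrac12\Delta^\top H\Delta-x^\top\Delta+\Omega(\Delta)\}.
$$
Let $\Phi_S(x_S)$ be the minimizer over vectors supported in $S$. By strong convexity, both maps are $\kappa_l^{-1}$-Lipschitz. Both vanish at zero.

*Step 1: a nonrandom support.* Let $y=H\Phi(G)$. Gaussian concentration and a union bound give
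$$
\|G\|_\infty+\|y-Ey\|_\infty=O_p(\sqrt{\log p/m})=o_p(\lambda).
$$
The argument for (9) gives $\|\Phi(G)\|_2\le2\|G_{S_0}\|_2/\kappa_l$ with probability tending to one. Thus $\|y\|_2=O_p(q)$. From now on, take
$$
S=S_0\cup\{j:|Ey_j|>\lambda/8\}.
$$
With positive probability, $\|y-Ey\|_\infty\le\lambda/16$ and $\|y\|_2\le Cq$. Since $S$ is nonrandom, $|S\setminus S_0|=O(q^2/\lambda^2)=o(d)$.

With probability tending to one, $|y_j|+|G_j|\le\lambda/4$ for all $j\notin S$. We have $G-y\in\partial\Omega\{\Phi(G)\}$, and a nonzero coordinate $j\notin S_0$ would require $|G_j-y_j|\ge\lambda/2$. On this event, $\Phi(G)$ is therefore supported in $S$ and equals $\Delta^0:=\Phi_S(G_S)$. We conclude that
$$
\Pr\{\|(H\Delta^0)_{S^c}\|_\infty\le\lambda/4\}\to1,\qquad E\|\Delta^0\|_2^2\le Cq^2.\tag{10}
$$

Apply (F3) with $\nu=2|S|$ and $R=O(\sqrt d)$. The added noise has norm $O_p(q/m)=O_p(q_1)$. We may thus construct $(G_S,G'_S)$ jointly with the data so that
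$$
\|\xi_S-G_S\|_2+\|\zeta_S-G_S'\|_2=O_p(q_1).\tag{11}
$$
This preserves (10), which depends only on the law of $G_S$.

*Step 2: a quadratic approximation.* Define the norm
$$
\|v\|_*=\|v\|_2+\sqrt{(\log p)/d}\,\|v_{S^c}\|_1 .
$$
Its unit ball $\mathcal V$ has width $O(\sqrt d)$. For any fixed bounded function $\varphi$ of $X$,
$$
\sup_{u,v\in\mathcal V}|(\mathbb P-P)\{\varphi\,(X^\top u)(X^\top v)\}|=O_p(q),\qquad\sup_{v\in\mathcal V}\mathbb P|X^\top v|^3=O_p(1).\tag{12}
$$
The first bound follows from (F1), applied to $\sqrt{\varphi_+}X$ and $\sqrt{\varphi_-}X$, and polarization.

For the second, write
$$
\Big(\sum_i|X_i^\top v|^3\Big)^{1/3}=\sup_{\|x\|_{3/2}\le1}\sum_ix_iX_i^\top v .
$$
Both $x$ and $v$ lie in Euclidean unit balls, so the centered process indexed by $(x,v)$ satisfies the hypothesis of (F2). Its index set has width $O(m^{1/3}+\sqrt d)=O(m^{1/3})$. The mean of the process is also $O(m^{1/3})$. This proves (12).

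The third and fourth derivatives of the logistic $\psi$ are bounded. Taylor's theorem, Hölder's inequality and (12) give, uniformly in $\Delta$ and $v$,
$$
\begin{aligned}
|D(\Delta)-\tfrac12\Delta^\top H\Delta|&\le O_p(1)(q+\|\Delta\|_*)\|\Delta\|_*^2,\\
|v^\top\{\nabla D(\Delta)-H\Delta\}|&\le O_p(1)(q+\|\Delta\|_*)\|\Delta\|_*\|v\|_* .
\end{aligned}\tag{13}
$$

Suppose that $F(\Delta)\le0$ and $\|\Delta\|_*=tq$ for a constant $t$. Since $\lambda\sqrt{m/\log p}\to\infty$, for large $n$ we have $\lambda\|\Delta_{S^c}\|_1\ge(\|\Delta\|_*-\|\Delta\|_2)^2$. Then (9) and (13) imply $ctq\le\|\xi_S\|_2+o_p(q)$. This event has arbitrarily small limiting probability when $t$ is large. By convexity,
$$
\|\hat\Delta\|_*=O_p(q).
$$

*Step 3: comparison with the Gaussian problem.* Put $v=\hat\Delta-\Delta^0$. We have $\xi-\nabla D(\hat\Delta)\in\partial\Omega(\hat\Delta)$. On $S$, the vector $G-H\Delta^0$ is a coordinatewise subgradient of $\Omega$ at $\Delta^0$. Use monotonicity of subgradients on $S$, and $|z_j|\le1/2$ off $S$, to obtain
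$$
v^\top\{\xi-\nabla D(\hat\Delta)\}-v_S^\top\{G_S-(H\Delta^0)_S\}\ge\frac\lambda2\|v_{S^c}\|_1 .
$$
By (13), this implies
$$
v^\top Hv+\frac\lambda2\|v_{S^c}\|_1\le v_S^\top(\xi_S-G_S)+v_{S^c}^\top(\xi-H\Delta^0)_{S^c}+O_p(q^2)\|v\|_* .
$$
Now use (10), (11), $\|\xi\|_\infty=o_p(\lambda)$ and $q^2\sqrt{(\log p)/d}=o(\lambda)$. With probability tending to one, they give
$$
\kappa_l\|v\|_2^2+\frac\lambda8\|v_{S^c}\|_1\le O_p(q_1)\|v\|_2 .
$$
Hence $\|v\|_2=O_p(q_1)$ and $\lambda\|v_{S^c}\|_1=O_p(q_1^2)$.

*Step 4: the bias.* A second-order expansion of $g=f_{\hat\theta}-f_{\theta^*}$, together with (12), gives
$$
(\mathbb P-P)g=\zeta^\top\hat\Delta+O_p(q^3).
$$
We have $\|\zeta_S\|_2=O_p(q)$ and $\|\zeta\|_\infty=o_p(\lambda)$. Step 3 and (11) therefore yield
$$
(\mathbb P-P)g=G_S'^\top\Delta_S^0+O_p(qq_1).
$$
By the Poincaré inequality, $\operatorname{var}(G_S'^\top\Delta_S^0)\le Cq^2/m=o(1/m)$.

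Let $J=E\nabla\Phi_S(G_S)$, padded with zeros to a $p\times p$ matrix. Gaussian integration by parts gives
$$
mE(G_S'^\top\Delta_S^0)=P(wrX^\top JX)-P(wX)^\top JP(rX).
$$
The last term is bounded. Hence
$$
(\mathbb P-P)g=m^{-1}P(wrX^\top JX)+o_p(m^{-1/2}).\tag{14}
$$
Since $|g|\le|X^\top\hat\Delta|$, both $Pg^2$ and the cell averages of $g^2$ in this stratum are $O_p(q^2)$. The stated expansion follows from (8).

It remains to describe $J$, which we do by the usual active-set calculation (Zou et al., 2007). Let $\mathcal I=\{j\in S:\theta_j^*-b_j+\Delta_j^0\ne0\}$. On each of the finitely many sign patterns, the optimality equations make $\Phi_S$ affine, with linear part $(H_{\mathcal I\mathcal I})^{-1}$ padded with zeros. This is therefore its derivative almost everywhere.

It follows that $0\preceq J\preceq\kappa_l^{-1}I$, that $J$ is supported on $S\times S$, and that $0\le X^\top JX\le Cd$. The bound on $\gamma_{[k]a}$ now follows by conditioning on $X$ and using (3) and Lemma 3.

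For later use, note that $\operatorname{tr}J\ge E|\mathcal I|/\kappa_u$. A coordinate with $|\theta_j^*-b_j|\ge\lambda$ lies in $\mathcal I$ unless $|\Delta_j^0|\ge\lambda$. By (10),
$$
\operatorname{tr}J\ge\kappa_u^{-1}\#\{j:|\theta_j^*-b_j|\ge\lambda\}-o(d).\tag{15}
$$
∎

### A.4 Proof of Theorem 3 and of sufficiency in Theorem 4

The following bound for the source lasso uses a truncation argument like that of Negahban et al. (2012).

**Lemma 4.** *Let Assumption 5 hold. Suppose that $\|\beta^{(s)}_{T^c}\|_1\le h$ for a set $T$ with $|T|\le s$, and put $\chi^2=s\lambda_N^2+h\lambda_N$. Suppose that either $s\lambda_N+h\le c$, or $\chi\le c$ and the moment bound in Assumption 6 holds. Then, with probability tending to one,*
$$
\|\hat\beta^{(s)}-\beta^{(s)}\|_2\le C\chi,\qquad\|\hat\beta^{(s)}-\beta^{(s)}\|_1\le C(s\lambda_N+h).
$$
*The constants $c,C>0$ depend only on the constants in these assumptions.*

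*Proof.* All quantities refer to a source cell, and we condition on the source strata and assignments. Define $D$ and $w$ as in A.2, but at $\beta^{(s)}$.

By Lemma 2, the sample gradient at $\beta^{(s)}$ has sup-norm at most $\lambda_N/2$ with probability tending to one. On this event, every increment $u$ that does not increase the penalized objective satisfies
$$
D(u)+\frac{\lambda_N}2\|u\|_1\le2\lambda_N\|u_T\|_1+2\lambda_Nh\le2\chi\|u\|_2+2\chi^2.\tag{16}
$$
This settles the case $\chi=0$.

Otherwise, suppose that such a $u$ has $\|u\|_2=t\chi$ for a constant $t$. Then $\|u\|_1\le R:=4(t+1)(s\lambda_N+h)$. Self-concordance and convexity give
$$
D(u)\ge\tfrac12\exp(-L)\,\mathbb P[w\min\{(X^\top u)^2,1\}].
$$
By Lemma 2, replacing $\mathbb P$ by $P$ costs $O_p(R\sqrt{\log p/N})=o_p(\chi^2)$, uniformly over $\|u\|_1\le R$.

Under the first alternative, $MR\le1$ for small $c$, so the truncation has no effect. Under the second, it costs at most $P\{w(X^\top u)^4\}\le\kappa_ut^4\chi^4$. In either case, for $c$ small in terms of $t$,
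$$
D(u)\ge\tfrac14\exp(-L)\kappa_lt^2\chi^2-o_p(\chi^2).
$$
This contradicts (16) when $t$ is large. Convexity gives the $\ell_2$ bound, and (16) then gives the $\ell_1$ bound. ∎

Take $b=\hat\beta^{(s)}$. Lemma 4 and the inequality $\min\{\lambda^2,(x+y)^2\}\le2x^2+2\lambda|y|$ give
$$
\lambda^2d_n\le C\epsilon_n^2\tag{17}
$$
with probability tending to one. The two alternatives in Theorem 3 give conditions (a) and (b) of Theorem 1, respectively. Theorem 3 now follows from (5), Theorem 1 and Lemma 1.

In Theorem 4, Assumption 4 for both trials and the penalty conditions give Assumptions 2, 3, 5 and 6. Under (7), the bound (17) therefore holds, and
$$
\frac{d_n^{3/2}\sqrt{\log n}}n\le C\,\frac{\epsilon_n^3}{\sqrt n\lambda^2}\cdot\frac{\sqrt{\log p/n}}\lambda\to0.\tag{18}
$$
Theorem 2 applies, and (7) makes every $\gamma_{[k]a}$ of order $o_p(n^{-1/2})$. The first assertion of Theorem 1 and Lemma 1 give (6).

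Sufficiency in Corollary 2 follows in the same way from $d(0)\le s$. ∎

### A.5 Proof of necessity in Theorem 4

Suppose that (7) fails. Along a subsequence we can choose $0<\rho\le\min(\epsilon_n,1)$ so that one of the following holds, for a constant $c_0>0$:

- **(A)** $(\eta+\rho)\rho^2=c_0\sqrt n\lambda^2$;
- **(B)** $\rho=c_0$ and $\sqrt n\lambda^2\to\infty$.

Indeed, if $\epsilon_n$ stays away from zero on a subsequence, we obtain (A) or (B) according to whether $\sqrt n\lambda^2$ is bounded or diverges on a further subsequence. If $\epsilon_n\to0$, the second part of (7) fails, which gives (A). In both cases $\rho/\lambda\to\infty$. It suffices to construct populations on this subsequence.

We will fix a large constant $t$, and then a small constant $c$ depending on $t$. Let $d_0$ be the largest odd integer not exceeding $c^2\rho^2/\lambda^2$. Then $d_0\to\infty$ and $d_0=o(n)$. Put
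$$
\alpha=\lambda\sqrt{d_0}\sim c\rho,\qquad T=\{1,\dots,d_0\},\qquad e=1_T/\sqrt{d_0}.
$$
Let $\sigma\in\{-1,1\}^p$ have independent uniform coordinates.

All strata of a trial have the same law. In both trials, the outcomes under treatments $a\ne1$ are fair coins independent of everything else. In those cells $\beta=\beta^{(s)}=0$. By Lemma 4, $b=\theta^*=0$ and $\gamma_{[k]a}=0$ with probability tending to one. The rest of the construction concerns treatment 1.

*Step 1: the source trial.* The source outcome follows a logistic model with coefficient $\beta^{(s)}$. We arrange that (4) holds and that, with probability tending to one,
$$
\|\beta\|_2\le(t+1)\alpha,\qquad\|\beta-b-t\alpha e\|_2\le C_1\alpha,\tag{19}
$$
where $C_1$ is absolute. Since $\epsilon_n^2=s\lambda_N^2+h\lambda$, one of these two terms is at least $\rho^2/2$.

Suppose first that $h\lambda\ge\rho^2/2$. Take $\beta=0$, $\beta^{(s)}=-t\alpha e$ and $X^{(s)}=\sigma$. Then
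$$
\|\beta-\beta^{(s)}\|_1=t\alpha^2/\lambda\le2tc^2h\le h .
$$
For small $c$ we have $\|\beta^{(s)}\|_2\le1$, so the source constants are absolute. Lemma 4, with $(d_0,0)$ in place of $(s,h)$, gives (19).

Suppose next that $s\lambda_N^2\ge\rho^2/2$. Then $\alpha^2\le2c^2s\lambda_N^2$ and $d_0\le2c^2s$. Put $T'=\{d_0+1,\dots,s\}$ and $e'=1_{T'}/\sqrt{s-d_0}$, and take
$$
\beta=\beta^{(s)}=\alpha(te+e'),\qquad X^{(s)}=\sigma-t(e^\top\sigma)e' .
$$
For small $c$, $\|X^{(s)}\|_\infty\le2$. The matrix $I-te'e^\top$ and its inverse have norm at most $1+t$, so Assumption 4 holds.

By construction, $X^{(s)\top}\beta^{(s)}=\alpha e'^\top\sigma$. The population gradient at zero therefore vanishes off $T'$. On $T'$, its entries have absolute value at most $\alpha/(4\sqrt{s-d_0})\le\lambda_N/4$. The sample gradient differs from it by $o_p(\lambda_N)$ in sup-norm. Hence $b=0$ with probability tending to one, and (19) holds.

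*Step 2: the target trial.* Let $X=U\sigma$, and use one of two laws.

- **Law I.** The variable $U$ is an independent fair coin in $\{0,1\}$, and $\Pr(Y=1\mid X)=f_\beta+\eta'(2U-1)w_\beta$.
- **Law II.** We set $U=1\{e^\top\sigma>0\}$ and $\Pr(Y=1\mid X)=f_\beta$.

In case (A), use Law I with $\eta'=\eta$ if $\eta\ge\rho$, and Law II otherwise. In case (B), use Law I with $\eta'=0$.

The probabilities lie in $[0,1]$ because $w_\beta=f_\beta(1-f_\beta)$. Since $w_\beta$ is even in $\sigma$, the population coefficient is $\beta$ under both laws. Also $PXX^\top=I/2$ and (3) holds. For small $c$, Assumption 4 holds with absolute constants. The expected conditional variance of every outcome given $X$ is bounded away from zero, so $f_\beta$ and $f_{\theta^*}$ are nondegenerate.

By (19), $d(b)\le(1+C_1^2)d_0$. For small $c$ we have $\|b-\beta\|_2\le1$. Lemma 3 then shows that $u=\beta-\theta^*$ satisfies $\|u\|_2\le C_2\alpha$, with $C_2$ absolute. Thus
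$$
\|\theta^*-b-t\lambda1_T\|_2\le(C_1+C_2)\lambda\sqrt{d_0}.
$$
Fix $t=1+2(C_1+C_2)$. At least $3d_0/4$ coordinates of $T$ then have $\theta_j^*-b_j\ge\lambda$, and hence $z_j=1$. Since $\lambda z=P\{X(f_\beta-f_{\theta^*})\}$,
$$
P\{(e^\top X)(f_\beta-f_{\theta^*})\}=\lambda e^\top z\ge\alpha/2.\tag{20}
$$

*Step 3: case (B).* Here $d_n=O(\lambda^{-2})=o(\sqrt n)$. By Theorem 1 and Lemma 1, given the source data, $\sqrt n(\hat\tau_{{\rm tl},1}-\tau_1)$ is asymptotically centered normal with variance $V_{11}(\theta^*)$. The model is correct and the control outcome is independent of $X$, so
$$
V_{11}(\theta^*)-V_{11}(\beta)=\sum_kp_{[k]}(\pi_{[k]1}^{-1}-1)\operatorname{var}_k(f_\beta-f_{\theta^*}).
$$
Under Law I, $e^\top X$ has mean zero and variance $1/2$. By (20) and the Cauchy–Schwarz inequality, each variance on the right is at least $\alpha^2/2$. This is bounded away from zero, so (6) fails.

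*Step 4: case (A).* Below, $c'$ denotes positive constants that may depend on $t$, $c$ and $c_0$. We first show that
$$
P(wUr)\ge c'(\eta+\rho).\tag{21}
$$

Under Law I, $w$ is even in $\sigma$ and $f_\beta-f_{\theta^*}$ is odd. Hence $P(wUr)=\eta P(Uww_\beta)\ge c'\eta$. This gives (21) because $\eta\ge\rho$.

Under Law II, Taylor's theorem and the fourth moments of $\sigma$ give
$$
\|f_\beta-f_{\theta^*}-X^\top u/4\|_{L^2(P)}\le Ct\alpha^2,\qquad\|w-1/4\|_{L^2(P)}\le Ct\alpha,
$$
with $C$ absolute. Thus (20) implies $e^\top u\ge3\alpha$ for small $c$. By symmetry, $PX=\frac12E|e^\top\sigma|\,e$, and Hölder's inequality gives $E|e^\top\sigma|\ge1/\sqrt3$. For small $c$, it follows that
$$
P(wUr)=P\{w(f_\beta-f_{\theta^*})\}\ge\frac{e^\top u}{32\sqrt3}-Ct\alpha^2\ge c'\rho .
$$
This gives (21) because $\rho>\eta$.

The calculation (18), with $\rho$ in place of $\epsilon_n$, shows that Theorem 2 applies. Write
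$$
X^\top JX=U\Big(\operatorname{tr}J+\sum_{j\ne l}J_{jl}\sigma_j\sigma_l\Big).
$$
The sum has second moment at most $2\|J\|_F^2=O(d_0)$. By (15), $\operatorname{tr}J\ge c'd_0$. Moreover, $E(r\mid X)$ has $L^2$ norm $O(\eta+\rho)$. Using (21) and then (A), we obtain for large $n$
$$
P(wrX^\top JX)\ge(\eta+\rho)(c'd_0-C\sqrt{d_0})\ge c'\sqrt n .
$$
By Theorem 2, $\sqrt n\{\hat\tau_{{\rm tl},1}-\hat\tau_1(\theta^*)\}\le-c'$ with probability tending to one. Given the source data, $\sqrt n\{\hat\tau_1(\theta^*)-\tau_1\}$ is asymptotically centered normal, with variance bounded away from zero and infinity. Therefore $\liminf\Pr(\hat\tau_{{\rm tl},1}<\tau_1)>1/2$ along the subsequence, and (6) fails.

For necessity in Corollary 2(ii), put $\epsilon_n^2=s\lambda^2$ and take $\beta=\alpha(te+e')$. Then (19) holds with $b=0$, and Steps 2–4 apply unchanged. ∎

### A.6 Proof of Theorem 5 and consistency of the variance estimators

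In each setting, Appendices A.2–A.4 show that the functions $f_{\hat\theta}$ and $f_\theta$ of cell $(k,a)$ satisfy, for every $a'$,
$$
(\mathbb P_{[k]a'}-P)(f_{\hat\theta}-f_\theta)=o_p(n^{-1/2}),\qquad\mathbb P_{[k]a'}(f_{\hat\theta}-f_\theta)^2=o_p(1).\tag{22}
$$
Combine the second relation with the law of large numbers for uniformly integrable arrays. In each cell, the first and second sample moments of $(Y,\hat\Psi_{[k]})$ then differ by $o_p(1)$ from the population moments of $(Y,\Psi_{[k]})$. This gives consistency of the estimator of $V(\theta)$. Under the eigenvalue condition of Theorem 5, it also gives consistency of the regression slopes and of the estimator of $V(g_\theta)$.

By the first relation in (22),
$$
(\mathbb P_{[k]a}-\mathbb P_{[k]})\hat\Psi_{[k]}=(\mathbb P_{[k]a}-\mathbb P_{[k]})\Psi_{[k]}+o_p(n^{-1/2})=O_p(n^{-1/2}).
$$
Hence $\hat\tau^{\rm proj}=\hat\tau(g_\theta)+o_p(n^{-1/2})$, and Lemma 1 gives the limit.

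Finally, let $\mathbf g$ collect the functions of $g_\theta$ in stratum $k$. Every projection residual is uncorrelated with $\mathbf g$, so
$$
V_{\rm ben}-V(g_\theta)=\Gamma\sum_kp_{[k]}\Big\{\operatorname{diag}\Big(\frac{\operatorname{var}_k\mathbf g_a}{\pi_{[k]a}}\Big)-\operatorname{cov}_k(\mathbf g)\Big\}\Gamma^\top .
$$
Since $\sum_a\pi_{[k]a}=1$, the Cauchy–Schwarz inequality gives $\operatorname{var}_k(\sum_ax_a\mathbf g_a)\le\sum_ax_a^2\operatorname{var}_k(\mathbf g_a)/\pi_{[k]a}$ for every $x$. The difference is therefore positive semidefinite, as in Corollary 1 of Gu et al. (in press). ∎

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics 4*, 384–414.

Bannick, M. S., J. Shao, J. Liu, Y. Du, Y. Yi, and T. Ye (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. *Biometrika*. arXiv:2306.10213.

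Bellec, P. C. and A. K. Kuchibhotla (2019). First order expansion of convex regularized estimators. arXiv:1910.05480.

Bloniarz, A., H. Liu, C.-H. Zhang, J. S. Sekhon, and B. Yu (2016). Lasso adjustments of treatment effect estimates in randomized experiments. *Proceedings of the National Academy of Sciences 113*, 7383–7390.

Bugni, F. A., I. A. Canay, and A. M. Shaikh (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quantitative Economics 10*, 1747–1785.

Cohen, P. L. and C. B. Fogarty (2024). No-harm calibration for generalized Oaxaca–Blinder estimators. *Biometrika 111*, 331–338.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electronic Journal of Probability 20*(53), 1–29.

Donoho, D. L. and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika 81*, 425–455.

Eldan, R., D. Mikulincer, and A. Zhai (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. *Annals of Probability 48*, 2494–2524.

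Gu, Y., H. Liu, and W. Ma (2024). Incorporating external data for analyzing randomized clinical trials: A transfer learning approach. arXiv:2409.04126.

Gu, Y., H. Liu, and W. Ma (in press). Transfer learning for covariate-adaptive randomized trials with high-dimensional generalized linear models. *Statistica Sinica*. doi:10.5705/ss.202025.0480.

Jain, S., G. Braun, and M. Imaizumi (2026). High-dimensional off-policy evaluation without sample splitting using an Onsager correction. arXiv:2611.08794.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika 108*, 815–828.

Liu, H., F. Tu, and W. Ma (2023). Lasso-adjusted treatment effect estimation under covariate-adaptive randomization. *Biometrika 110*, 431–447.

Ma, W., Z. Wu, and Z. Zhang (2026). Integrating heterogeneous information in randomized experiments: A unified calibration framework. arXiv:2603.07055.

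Negahban, S. N., P. Ravikumar, M. J. Wainwright, and B. Yu (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science 27*, 538–557.

Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv preprint.

Tian, Y. and Y. Feng (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association 118*, 2684–2697.

Van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wager, S., W. Du, J. Taylor, and R. Tibshirani (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences 113*, 12673–12678.

Zhang, H., Y. Wei, and H. Liu (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.

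Zhao, S., X. Wang, Y. Ren, H. Zhao, H. Lu, and L. Liu (2026). Adjusting for many covariates in randomized clinical trials with GLMs: Bias reduction by jackknife and practical guidance. arXiv:2609.13736.

Zou, H., T. Hastie, and R. Tibshirani (2007). On the "degrees of freedom" of the lasso. *Annals of Statistics 35*, 2173–2192.
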